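\documentclass[11pt]{article}
\usepackage[height=220mm,width=150mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Number of Measurements for Dictionary-Sparse Phase Retrieval via the Best $\ell_q$ $(0<q\le 1)$-Analysis Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:}\,\,
The nonconvex $\ell_q$-analysis model is used for signals that are sparse in a redundant dictionary in the hope that it needs fewer measurements than the $\ell_1$-analysis model. For an orthonormal basis, a fixed $q<1$ saves only a constant factor. We show that for redundant dictionaries the saving can be exponential, even when each model uses its best possible analysis operator. For the union of the spike and Walsh bases in dimension $n=4^d$, the least number of phaseless Gaussian measurements from which some $\ell_q$-analysis model recovers all dictionary-$k$-sparse signals is
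\[
\min\big\{n,\;k\log(en/k)+n(k/\sqrt n)^{2/q-1}\big\},
\]
up to constants depending only on $q$. For bounded $k$, this number is logarithmic in $n$ exactly when $q\le 2/3$. Up to logarithms, the same law holds for random tight frames with $n+r$ atoms, with $kr/n$ in place of $k/\sqrt n$. For the twice oversampled Fourier dictionary and logarithmic sparsity, every $\ell_1$-analysis model needs at least $n$ measurements, while polylogarithmically many suffice for every fixed $q<1$. The upper bounds are stable under noise and cover complex signals. The lower bounds hold for operators with any number of rows, even if the phases are known.

\section{Introduction}\label{sec:intro}
In phase retrieval, one observes
\begin{equation}\label{data}
b=|Ax_0|+e,\qquad \|e\|_2\le\epsilon,
\end{equation}
and wishes to find $x_0\in\HH^n$, where $\HH=\mathbb R$ or $\mathbb C$ and $A=[a_1,\cdots,a_m]^*\in\HH^{m\times n}$. Data of this kind arise in optics and crystallography, where detectors record only intensities. They do not change when $x_0$ is multiplied by an element of $\mathbb S:=\{c\in\HH:|c|=1\}$, so errors are measured by $\dist(x,x_0):=\min_{c\in\mathbb S}\|x-cx_0\|_2$.

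Sparsity allows $m$ to be much smaller than $n$. Voroninski and Xu \cite{VX} proved that $\ell_1$ minimization recovers real $k$-sparse signals from $O(k\log(n/k))$ phaseless Gaussian measurements. A common proposal for lowering this number is $\ell_q$ minimization with $q<1$. Its benefit in an orthonormal basis is well understood. Chartrand and Staneva \cite{CS} showed that the coefficient of $k\log(n/k)$ for linear measurements tends to zero with $q$. Foucart, Pajor, Rauhut and Ullrich \cite{FPRU} showed that order $qk\log(n/k)$ remains necessary. Thus a fixed $q$ changes only the constant.

Many signals are instead sparse in a tight frame $D\in\HH^{n\times N}$. They belong to
\[
D\HH_k^N:=\{Dz:\;z\in\HH^N,\ \|z\|_0\le k\}
\]
and are called dictionary-$k$-sparse. The $\ell_q$-analysis model with an operator $\Omega\in\HH^{M\times n}$ is
\begin{equation}\label{model}
\min\|\Omega x\|_q^q\quad\mbox{subject to}\quad\||Ax|-b\|_2\le\epsilon .
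\end{equation}
For $\Omega=D^*$, Gao \cite{Gao} gave null space and restricted isometry conditions when $q=1$. Huo and Xiao \cite{HX}, motivated by the possible saving in measurements, studied the exact recovery of all of $D\HH_k^N$ through null space properties for $0<q\le1$, together with stable recovery in the real case. Related results appear in \cite{XH} for complex signals, in \cite{GF} for convex regularizers, and in \cite{CENR,LL} for linear measurements.

These conditions do not tell us how many measurements exact recovery takes, or how much $q<1$ helps. The error bounds in \cite{Gao,HX} involve the tail of $D^*x_0$, which need not be small for $x_0\in D\HH_k^N$. Indeed, it was observed in \cite{CENR} that $D^*$ is a poor analysis operator for a union of two incoherent bases. To compare exponents fairly, one should let each of them use its best operator. We therefore study the least number $m_q(D,k)$ of Gaussian measurements for which \emph{some} operator $\Omega$, of any size and fixed before $A$ is drawn, recovers all of $D\HH_k^N$ (Definition~\ref{def:m}). Our main results are the following.
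\begin{enumerate}
\item[(1)] For the union of the spike and Walsh bases (Theorem~\ref{thm:walsh}),
\[
m_q(D,k)\asymp_q\min\big\{n,\;k\log(en/k)+n(k/\sqrt n)^{2/q-1}\big\}.
\]
For bounded $k$ this is $\sqrt n$ at $q=1$, it is $n^{3/2-1/q}$ for $2/3<q<1$, and it is $\log n$ for $q\le2/3$.
\item[(2)] For a random tight frame with $N=n+r$ atoms, $m_q(D,k)$ equals $\min\{n,\,k+n(kr/n)^{2/q-1}\}$ up to logarithmic factors. The upper bound holds for every equal-norm tight frame (Corollary~\ref{cor:random}).
\item[(3)] For the oversampled Fourier dictionary with $N\ge2n$, we have $m_1(D,k)\ge n$ once $k\ge C\log N$, whereas $m_q(D,k)\le Ck^2\log^3N/(1-q)$ for all $q<1$. No separation of the frequencies is required (Theorem~\ref{thm:fourier}).
\end{enumerate}
The lower bound in (2) is a case of an inequality that holds for every tight frame (Theorem~\ref{thm:lower}).

The comparison of analysis and synthesis models goes back to Elad, Milanfar and Rubinstein \cite{EMR}. Sampling rates and lower bounds for a \emph{given} analysis operator were obtained in \cite{GKM,GPV}. The closest work on \emph{all} operators is that of Kelner, Koehler, Meka and Rohatgi \cite{KKMR1,KKMR2}. They constructed ill-conditioned Gaussian designs on which every preconditioned basis pursuit, that is, every $\ell_1$-analysis model, needs many samples. Like them, we distinguish between sparse and dense rows of the operator, and signals with two scales also occur in \cite{KKMR2}. Their lower bounds concern $q=1$ and specially constructed covariances. To our knowledge, matching bounds for the best operator on a redundant dictionary, and an exponential gap between the best $\ell_q$- and $\ell_1$-analysis models, are new. Other borrowed tools are credited where they are used.

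Section~\ref{sec:pre} fixes notation and states two lemmas. Section~\ref{sec:lower} proves the lower bounds for exact recovery. Section~\ref{sec:upper} constructs operators for stable recovery and derives (1)--(3). Section~\ref{sec:con} concludes, and the appendix contains the proofs of four lemmas.

\section{Preliminaries}\label{sec:pre}
Throughout, $2\le n\le N$, $1\le k\le n$, $0<q\le1$ and $\ip{a}{x}=a^*x$. The dictionary $D=[d_1,\cdots,d_N]$ is a tight frame normalized by $DD^*=I_n$. Hence $\|D^*x\|_2=\|x\|_2$ and $\|d_j\|_2\le1$. We write $[1:N]=\{1,\cdots,N\}$ and $\sigma_k(z)_q=\min_{\|z'\|_0\le k}\|z-z'\|_q$. Positive constants $c,C$ are absolute, while $c_q,C_q$ and the constants in $\asymp_q$ depend only on $q$. All of them may change from line to line.

A vector or matrix is called Gaussian if its entries are independent standard normal variables in $\HH$, with second absolute moment one. The Gaussian width of $K\subset\HH^n$ is $G(K):=\EE\sup_{x\in K}|\ip{g}{x}|$, where $g$ is Gaussian. We use three standard estimates for sets $K$ of unit vectors. Always $G(K)^2\le n$. If $\|x\|_1^2\le s$ on $K$, then $G(K)^2\le Cs\log n$. If $K$ contains all $k$-sparse unit vectors, then $G(K)^2\ge ck\log(en/k)$. We also use that a uniformly distributed unit vector $h\in\HH^n$ satisfies
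\begin{equation}\label{smallball}
\PP\big(|\ip{u}{h}|\le\tau\|u\|_2\big)\le\tau\sqrt{2n}\qquad(u\ne0,\ \tau\ge0).
\end{equation}

\begin{Definition}\label{def:m}
The pair $(A,\Omega)$ recovers $D\HH_k^N$ if, for every $x_0\in D\HH_k^N$,
\[
\mathop{\arg\min}_{x\in\HH^n}\{\|\Omega x\|_q^q:\;|Ax|=|Ax_0|\}=\{cx_0:\;c\in\mathbb S\}.
\]
We denote by $m_q(D,k)$ the least $m$ for which there is a deterministic matrix $\Omega$, with any finite number of rows, such that $(A,\Omega)$ recovers $D\HH_k^N$ with probability at least $1/2$ for a Gaussian $A\in\HH^{m\times n}$.
\end{Definition}

For $\Omega=D^*$, this recovery property is statement (a) of Theorems 3.1 and 3.2 in \cite{HX}. The next two notions govern the lower and the upper bounds, respectively.

\begin{Definition}
The uncertainty constant of $D$ is
\[
s(D):=\min_{\|\omega\|_2=1}\|D^*\omega\|_1^2\in[1,N].
\]
\end{Definition}

\begin{Definition}\label{def:sp}
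Let $0<\alpha\le1$. A random vector $\omega\in\HH^n$ with finitely many values is an $\alpha$-sparsifier for $D$ if, for all $x\in\HH^n$ and $j\in[1:N]$,
\begin{enumerate}
\item[(i)] $\EE|\ip{\omega}{x}|^2=\|x\|_2^2$;
\item[(ii)] $\PP(\ip{\omega}{d_j}\ne0)\le\alpha$;
\item[(iii)] $\EE|\ip{\omega}{x}|^4\le12\big(\|x\|_2^4+\alpha^{-1}\|D^*x\|_4^4\big)$.
\end{enumerate}
If $\omega$ takes the value $\omega_i$ with probability $p_i$, the associated operator $\Omega$ has rows $p_i^{1/q}\omega_i^*$, so that $\|\Omega x\|_q^q=\EE|\ip{\omega}{x}|^q$.
\end{Definition}

Conditions (i)--(iii) involve the expectations of only $O(n^4+N)$ real functions of $\omega$. By Carath\'eodory's theorem, a sparsifier can thus be replaced by one whose operator has $O(n^4+N)$ rows.

\begin{Lemma}\cite{Maurer}\label{lem:maurer}
Let $\chi:\mathbb R^d\to\mathbb R$ be $L$-Lipschitz, and let $\psi_1,\cdots,\psi_m$ map a countable set to $\mathbb R^d$. For independent random signs $\varepsilon_i,\varepsilon_{il}$,
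\[
\EE\sup_t\sum_i\varepsilon_i\chi(\psi_i(t))\le\sqrt2L\,\EE\sup_t\sum_{i,l}\varepsilon_{il}\psi_i(t)_l .
\]
\end{Lemma}

The loss of phase is handled by the following estimate, which is in the spirit of \cite{EM}. It is proved in the appendix for both fields.

\begin{Lemma}\label{lem:cone}
Let $K\subset\HH^n$ be a nonempty set of unit vectors, and let $A\in\HH^{m\times n}$ be Gaussian with $m\ge CG(K)^2$. With probability at least $1-e^{-cm}\ge1/2$,
\[
\||Ax|-|Ay|\|_2\ge c\sqrt m\,\dist(x,y)
\]
holds for all $x,y$ such that $x-\zeta y$ is a nonnegative multiple of an element of $K$ for every $\zeta\in\mathbb S$.
\end{Lemma}

Taking $K$ to be the whole sphere gives
\begin{equation}\label{cap}
m_q(D,k)\le Cn .
\end{equation}

\section{Lower Bounds for Exact Recovery of Dictionary-Sparse Signals}\label{sec:lower}
All bounds in this section are trivial for $m\ge n$. We therefore fix $m<n$ and an operator $\Omega$ such that $(A,\Omega)$ recovers $D\HH_k^N$ with probability at least $1/2$, and we put $\theta:=m/n$. Since $\ker A\ne\{0\}$ and the zero signal is recovered, $\Omega\ne0$. Thus
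\[
f(x):=\|\Omega x\|_q^q=\sum_i\lambda_i|\ip{\omega_i}{x}|^q,\qquad\lambda_i>0,\quad\|\omega_i\|_2=1,
\]
where the sum is nonempty. The only further consequence of recovery that we use is
\begin{equation}\label{opt}
f(x_0)\le f(x)\quad\mbox{whenever }x_0\in D\HH_k^N\mbox{ and }Ax=Ax_0 .
\end{equation}
Let $P$ be the orthogonal projection onto $(\ker A)^\perp$, and let $h$ be a uniformly chosen unit vector of $\ker A$. By rotation invariance, $\EE P=\theta I_n$, and $h$ is uniform on the sphere of $\HH^n$.

\subsection{The General Case}

\begin{Theorem}\label{thm:lower}
Let $D\in\HH^{n\times N}$ be a tight frame, and let $T$ be the set of unit vectors in $D\HH_k^N$. Then
\begin{enumerate}
\item[(a)] $\displaystyle m_q(D,k)\ge n\min\Big\{1,\Big(\frac{c\,q\,k\,s(D)}{N\log N}\Big)^{2/q-1}\Big\}$;
\item[(b)] $m_q(D,k)\ge c_qG(T)^2$. In particular, $m_q(D,k)\ge c_qk$.
\end{enumerate}
\end{Theorem}

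For (a), we test the model on a random signal $x_1+tx_2$ against the competitor $x_1+tPx_2$. Put $p:=q/2$, and fix $t>0$ and integers $k_1\ge0$, $k_2\ge1$ with $k_1+k_2\le k$. Let $j_1,\cdots,j_{k_1+k_2}$ be independent and uniform in $[1:N]$, and define
\[
B_1(\omega):=\sum_{l\le k_1}|\ip{\omega}{d_{j_l}}|^2,\qquad B_2(\omega):=\sum_{l>k_1}|\ip{\omega}{d_{j_l}}|^2,
\]
\[
\phi_\omega(v):=\EE\big[(B_1(\omega)+v)^p-B_1(\omega)^p\big],\qquad v_0:=t^2k_2/N .
\]
The function $\phi_\omega$ is concave and strictly increasing on $[0,\infty)$, and $\phi_\omega(0)=0$.

\begin{Lemma}\label{lem:test}
If $A$ satisfies (\ref{opt}), then, with expectation over the indices only,
\begin{equation}\label{test1}
\sum_i\lambda_i\,\EE\phi_{\omega_i}\big(t^2B_2(\omega_i)\big)\le\sum_i\lambda_i\,\phi_{\omega_i}\big(v_0\|P\omega_i\|_2^2\big).
\end{equation}
Consequently, there is a unit vector $\omega$ such that
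\begin{equation}\label{test2}
\EE\phi_\omega\big(t^2B_2(\omega)\big)\le2\phi_\omega(\theta v_0).
\end{equation}
\end{Lemma}

\begin{proof}
Let $x_1=\sum_{l\le k_1}g_ld_{j_l}$ and $x_2=\sum_{l>k_1}g_ld_{j_l}$ with independent Gaussian coefficients. By (\ref{opt}), $f(x_1+tx_2)\le f(x_1+tPx_2)$. Given the indices, $\ip{\omega}{x_1+tx_2}$ and $\ip{\omega}{x_1+tPx_2}$ are centered normal variables with variances $B_1(\omega)+t^2B_2(\omega)$ and $B_1(\omega)+t^2B_2(P\omega)$. Take expectations, divide by $\EE|g_1|^q$, and subtract $\sum_i\lambda_i\EE B_1(\omega_i)^p$. Since $B_1$ and $B_2$ are independent, we get
\[
\sum_i\lambda_i\EE\phi_{\omega_i}\big(t^2B_2(\omega_i)\big)\le\sum_i\lambda_i\EE\phi_{\omega_i}\big(t^2B_2(P\omega_i)\big).
\]
As $\EE B_2(P\omega)=k_2\|P\omega\|_2^2/N$, Jensen's inequality gives (\ref{test1}).

The left side of (\ref{test1}) does not depend on $A$, the right side is nonnegative, and the inequality holds with probability at least $1/2$. Hence the left side is at most twice the mean of the right side over $A$. By Jensen's inequality again, it is at most $2\sum_i\lambda_i\phi_{\omega_i}(\theta v_0)$. So (\ref{test2}) holds for some $\omega_i$.
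\end{proof}

For $k_1=0$ and $k_2=k$, we have $\phi_\omega(v)=v^p$, and (\ref{test2}) becomes
\begin{equation}\label{test3}
\EE B_2(\omega)^p\le2(\theta k/N)^p .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Write $s=s(D)$. For a unit vector $\omega$ and $w=D^*\omega$, H\"older's inequality and $\|w\|_2=1$ give
\begin{equation}\label{unc}
\|w\|_q^q\ge\|w\|_1^{2-q}\ge s^{1-p}.
\end{equation}
If $k=1$, then $\EE B_2(\omega)^p=\|w\|_q^q/N$ in (\ref{test3}). This gives $\theta^p\ge\frac12(s/N)^{1-p}$, which implies the claim.

Let $k\ge2$, and choose
\[
k_1=k_2=\lfloor k/2\rfloor,\quad\delta=\frac1{200N},\quad a=(2N)^{-1/q},\quad t^2=\frac{\delta a^2}{N},\quad L=\log\frac{4N^3}{q\delta^2a^2}.
\]
Then $1\le L\le Cq^{-1}\log N$. For a unit vector $\omega$, let $H=\{j:|w_j|\ge a\}$. The other coordinates contribute at most $1/2$ to $\|w\|_q^q$. By (\ref{unc}) and H\"older's inequality,
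\begin{equation}\label{heavy}
\tfrac12s^{1-p}\le\sum_{j\in H}|w_j|^q\le|H|^{1-p},\qquad\mbox{and so}\qquad|H|\ge s/4 .
\end{equation}
Call $\omega$ \emph{spread} if $k_1|H|\ge LN$.

We first show that $\phi_\omega$ is almost linear on the relevant range when $\omega$ is spread. In that case $\PP(B_1<a^2)\le(1-|H|/N)^{k_1}\le e^{-L}$. Since $B_1\le N$,
\[
\kappa_\omega:=p\,\EE\big[B_1^{p-1}\mathbf 1_{\{B_1\ge a^2\}}\big]\ge\frac q{4N}.
\]
Also $\delta a^2/N^2\le v_0\le1$, so $e^{-L}\le\delta\kappa_\omega v_0$. Concavity and subadditivity of $v\mapsto v^p$ give $\phi_\omega(v)\le\kappa_\omega v+e^{-L}v^p$. For $v\le\delta a^2$, the inequality $(B_1+v)^p-B_1^p\ge pv(B_1+v)^{p-1}$ gives $\phi_\omega(v)\ge(1-\delta)\kappa_\omega v$. Since $t^2B_2\le\delta a^2$, every spread $\omega$ satisfies
\begin{equation}\label{spread}
\EE\phi_\omega(t^2B_2)\ge(1-\delta)\kappa_\omega v_0,\qquad\phi_\omega(uv_0)\le(u+\delta)\kappa_\omega v_0\quad(0\le u\le1).
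\end{equation}

Suppose that $k_1s\ge4LN$. By (\ref{heavy}), all unit vectors are spread. Let $\pi_i$ be the probability weights proportional to $\lambda_i\kappa_{\omega_i}$; they do not depend on $A$. On the recovery event, (\ref{test1}) and (\ref{spread}) imply
\[
\sum_i\pi_i|\ip{\omega_i}{h}|^2\le\sum_i\pi_i\big(1-\|P\omega_i\|_2^2\big)\le2\delta .
\]
The indices with $|\ip{\omega_i}{h}|\le2\sqrt\delta$ then have total weight at least $1/2$. By Markov's inequality and (\ref{smallball}), this has probability at most $4\sqrt{2n\delta}\le2/5$. This contradiction shows that $m<n$ is impossible when $k_1s\ge4LN$.

Suppose now that $k_1s<4LN$. It suffices to prove
\begin{equation}\label{goal}
\theta\ge\Big(\frac{k_1s}{36N(1+L)}\Big)^{2/q-1}.
\end{equation}
The right side is less than $1/4$, so we may assume $\theta\le1/4$. Take $\omega$ satisfying (\ref{test2}). It is not spread, because (\ref{spread}) would give $1-\delta\le2(\theta+\delta)$.

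The ratio $\phi_\omega(v)/v^p=\EE[(B_1/v+1)^p-(B_1/v)^p]$ is nondecreasing in $v$. Hence $\phi_\omega(uv)\ge(u^p-1)\phi_\omega(v)$ for all $u\ge0$. Applying this with $v=\theta v_0$ in (\ref{test2}) yields
\begin{equation}\label{up}
\EE B_2^p\le3(\theta k_2/N)^p .
\end{equation}
Let $\nu$ be the number of $l>k_1$ with $j_l\in H$. When $\nu\ge1$, H\"older's inequality gives
\[
B_2^p\ge\nu^{p-1}\sum_{l>k_1}|w_{j_l}|^q\mathbf 1_{\{j_l\in H\}}.
\]
Conditionally on any value $j_l\in H$, the mean of $\nu$ is at most $1+L$. By the convexity of $\nu\mapsto\nu^{p-1}$ and (\ref{heavy}),
\[
\EE B_2^p\ge(1+L)^{p-1}\,\frac{k_2}{N}\cdot\frac{s^{1-p}}2 .
\]
Together with (\ref{up}), this gives $\theta^p\ge\frac16\big(k_1s/(N(1+L))\big)^{1-p}$, and (\ref{goal}) follows.

(b) We use the Dvoretzky-type argument that underlies quotient properties of Gaussian matrices; compare \cite{Woj}. Write $G=G(T)$, and assume $G^2\ge Cm$, as otherwise there is nothing to prove. For a fixed unit vector $y\in\HH^m$, the seminorm $\rho(y)=\max_{x\in T}|\ip{y}{Ax}|$ has mean $G$. By Gaussian concentration, it deviates from $G$ by more than $G/100$ with probability at most $2e^{-cG^2}$. A union bound over a $1/100$-net shows that, with probability at least $0.9$,
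\[
0.96\,G\le\rho(y)\le1.04\,G\quad\mbox{for all unit vectors }y .
\]
On this event $\|Ax\|_2\le1.04\,G$ on $T$, and each unit $y$ admits $x\in T$ with
\[
\|y-Ax/G\|_2^2\le1-1.92+1.04^2<1/4 .
\]
Iterating on the residual, we can write any $y$ as $A\sum_{l\ge0}\beta_lx_l$, with $x_l\in T$ and $0\le\beta_l\le2^{-l}\|y\|_2/G$.

Let $x_*$ maximize $f$ on $T$. Then $f(x_*)>0$, since $T$ spans $\HH^n$. With probability at least $0.9$, $\|Ax_*\|_2^2\le10m$. Choose $A$ satisfying both events and (\ref{opt}), and expand $y=Ax_*$. Subadditivity of $f$ gives
\[
f(x_*)\le\sum_l\beta_l^qf(x_l)\le\frac{(\sqrt{10m}/G)^q}{1-2^{-q}}\,f(x_*),
\]
so $m\ge c_qG^2$. Finally, $T$ contains the sphere of a $k$-dimensional subspace, so $G^2\ge ck$.
\end{proof}

\subsection{The Convex Case}
For $q=1$, there is also an algebraic obstruction. Recall that $D$ has full spark if any $n$ of its columns are linearly independent.

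\begin{Theorem}\label{thm:spark}
If the tight frame $D$ has full spark and $(N/n)^k>36N^4$, then $m_1(D,k)\ge n$.
\end{Theorem}

\begin{proof}
Suppose $m<n$, and fix $x_0\in D\HH_k^N$. Let $Z=\{i:\ip{\omega_i}{x_0}=0\}$ and
\[
u=\sum_{i\notin Z}\lambda_i\frac{\ip{\omega_i}{x_0}}{|\ip{\omega_i}{x_0}|}\,\omega_i,\qquad\mbox{so that}\qquad\ip{u}{x_0}=f(x_0).
\]
Under (\ref{opt}), the derivative of $f$ at $x_0$ in each direction $\zeta h$, $\zeta\in\mathbb S$, is nonnegative. Hence $|\ip{u}{h}|\le\sum_{i\in Z}\lambda_i$ with probability at least $1/2$. By (\ref{smallball}), $\|u\|_2\le3\sqrt n\sum_{i\in Z}\lambda_i$, and therefore
\begin{equation}\label{kink}
\sum_i\lambda_i|\ip{\omega_i}{x_0}|\le3\sqrt n\,\|x_0\|_2\sum_i\lambda_i\mathbf 1_{\{\ip{\omega_i}{x_0}=0\}} .
\end{equation}
Average this over $x_0=\sum_{l\le k}g_ld_{j_l}$, with Gaussian coefficients and uniform indices. We have $\EE\|x_0\|_2^2\le k$ and $\EE|\ip{\omega_i}{x_0}|\ge\|D^*\omega_i\|_1/(2N)\ge1/(2N)$. By full spark, $\omega_i$ is orthogonal to fewer than $n$ atoms, so $\PP(\ip{\omega_i}{x_0}=0)\le(n/N)^k$. The Cauchy--Schwarz inequality turns (\ref{kink}) into $1/(2N)\le3\sqrt{nk}\,(n/N)^{k/2}$, contrary to the hypothesis.
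\end{proof}

\begin{Remark}
The competitors used above satisfy $Ax=Ax_0$. Thus the lower bounds also hold for linear measurements. Conversely, phaseless recovery implies recovery from $Ax_0$. All our estimates of $m_q(D,k)$ are therefore valid in ordinary compressed sensing as well.
\end{Remark}

\section{Analysis Operators for Stable Recovery of Dictionary-Sparse Signals}\label{sec:upper}
We now construct operators for the model (\ref{model}) with noisy data (\ref{data}).

\subsection{Dictionaries with a Sparsifier}
Put $\Lambda:=\log(eN/k)$ if $q<1$, and $\Lambda:=\log^3(eN)$ if $q=1$.

\begin{Theorem}\label{thm:upper}
Let $\Omega$ be the operator associated with an $\alpha$-sparsifier for $D$, and let $A\in\HH^{m\times n}$ be Gaussian with
\[
m\ge C_q\big(k\Lambda+n(k\alpha)^{2/q-1}\big).
\]
With probability at least $1-e^{-cm}\ge1/2$, the following holds for all $z\in\HH^N$ and all $\|e\|_2\le\epsilon$. If $x_0=Dz$, then every solution $\hat x$ of (\ref{model}) satisfies
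\begin{equation}\label{error}
\dist(\hat x,x_0)\le\frac{C\epsilon}{\sqrt m}+\frac{\sigma_k(z)_q}{k^{1/q-1/2}} .
\end{equation}
\end{Theorem}

The proof rests on a width estimate for the sets
\[
K_\ell:=\big\{h\in\HH^n:\;\|h\|_2\le1,\ \EE|\ip{\omega}{h}|^q\le(\ell\alpha)^{1-q/2}\big\},\qquad\ell>0 .
\]

\begin{Lemma}\label{lem:width}
If $\omega$ is an $\alpha$-sparsifier for $D$, then $G(K_{16k})^2\le C_q\big(k\Lambda+n(k\alpha)^{2/q-1}\big)$.
\end{Lemma}

The lemma is proved in the appendix. It improves on counting nonzero analysis coefficients, which would suggest the bound $nk\alpha$ for every $q$. The gain comes from condition (iii), which forces vectors with concentrated analysis coefficients to lie near the span of a few atoms.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\sigma=\sigma_k(z)_q$. We may assume $\dist(\hat x,x_0)>\sigma/k^{1/q-1/2}$. Let $J$ index $k$ largest entries of $z$ in modulus. The event $\mathcal E$ that $\ip{\omega}{d_j}\ne0$ for some $j\in J$ has probability at most $k\alpha$.

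Fix $\zeta\in\mathbb S$, and set $h=\hat x-\zeta x_0$, $X=\ip{\omega}{\zeta x_0}$ and $Y=\ip{\omega}{h}$. Since $x_0$ is feasible,
\[
\EE|X|^q\ge\EE|X+Y|^q\ge\EE\mathbf 1_{\mathcal E}(|X|^q-|Y|^q)+\EE\mathbf 1_{\mathcal E^c}(|Y|^q-|X|^q).
\]
Thus $\EE|Y|^q\le2\EE\mathbf 1_{\mathcal E}|Y|^q+2\EE\mathbf 1_{\mathcal E^c}|X|^q$. By H\"older's inequality, (i) and (ii),
\[
\EE\mathbf 1_{\mathcal E}|Y|^q\le(k\alpha)^{1-q/2}\|h\|_2^q,\qquad
\EE\mathbf 1_{\mathcal E^c}|X|^q\le\sum_{j\notin J}|z_j|^q\,\EE|\ip{\omega}{d_j}|^q\le\alpha^{1-q/2}\sigma^q .
\]
Our assumption gives $\sigma^q\le k^{1-q/2}\|h\|_2^q$. It follows that $\EE|Y|^q\le4(k\alpha)^{1-q/2}\|h\|_2^q$, so $h/\|h\|_2\in K_{16k}$ for every $\zeta\in\mathbb S$. By Lemma~\ref{lem:width}, we can apply Lemma~\ref{lem:cone} to the unit vectors of $K_{16k}$. We obtain
\[
c\sqrt m\,\dist(\hat x,x_0)\le\||A\hat x|-|Ax_0|\|_2\le2\epsilon .\qedhere
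\]
\end{proof}

\begin{Remark}
The bounds in \cite{Gao,HX} contain the tail of $D^*x_0$ and are stated for real signals. The bound (\ref{error}) contains the tail of the synthesis coefficients $z$. It vanishes on all of $D\HH_k^N$ when $\epsilon=0$, over either field.
\end{Remark}

We next give two sparsifiers. For $n=4^d$, index the coordinates by $\mathbb F_2^{2d}$ and let $F=n^{-1/2}\big((-1)^{\xi\cdot t}\big)_{\xi,t}$ be the Walsh matrix. The \emph{spike--Walsh dictionary} is $D=2^{-1/2}[I_n,F]$. The first construction below randomizes the Dirac comb by choosing a random subspace, a device familiar from Fourier sparsity testing \cite{GOSSW}. The second uses a determinantal sample enlarged by independent points, as in \cite{DLM}.

\begin{Lemma}\label{lem:sp}
\begin{enumerate}
\item[(a)] The spike--Walsh dictionary has an $n^{-1/2}$-sparsifier.
\item[(b)] If $0<\beta\le1/2$ and $\|d_j\|_2^2\ge1-\beta$ for all $j$, then $D$ has a $2\beta$-sparsifier.
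\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Choose independently and uniformly a $d$-dimensional subspace $U\subset\mathbb F_2^{2d}$ and two points $t_0,\xi_0\in\mathbb F_2^{2d}$. Put
\[
\omega(t)=n^{1/4}(-1)^{\xi_0\cdot t}\,\mathbf 1_{t_0+U}(t).
\]
Averaging over $\xi_0$ and $t_0$ gives $\EE\omega\omega^*=I_n$, which is (i). The inner product with the spike at $t$ is nonzero only if $t\in t_0+U$. The inner product with the Walsh function of frequency $\xi$ is nonzero only if $\xi\in\xi_0+U^\perp$. Each event has probability $n^{-1/2}$, which is (ii).

For (iii), let $\Delta(u,v)=\sum_tx(t)\overline{x(t+u)}\,\overline{x(t+v)}\,x(t+u+v)$. Averaging over $\xi_0$ and $t_0$ gives
\[
\EE|\ip{\omega}{x}|^4=\sqrt n\sum_{u,v}\PP(u,v\in U)\,\Delta(u,v).
\]
The probability equals $1$, $p_1\le n^{-1/2}$ or $p_2\le\min\{p_1,n^{-1}\}$, according as $u,v$ span a space of dimension $0$, $1$ or $2$. We have $\sum_{u,v}\Delta(u,v)=n\|Fx\|_4^4$ and $\Delta(0,0)=\|x\|_4^4$. The sum of $|\Delta|$ over each of the three families $u=0$, $v=0$ and $u=v$ is at most $\|x\|_2^4$. Therefore
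\[
\EE|\ip{\omega}{x}|^4\le\sqrt n\big(p_2n\|Fx\|_4^4+3p_1\|x\|_2^4+\|x\|_4^4\big)\le3\|x\|_2^4+4\sqrt n\,\|D^*x\|_4^4 .
\]

(b) Let $r=N-n$, and let the columns of $V\in\HH^{N\times r}$ be an orthonormal basis of $\ker D$. Write $V_S$ for its submatrix with rows in $S$. The projection $Q=VV^*=I_N-D^*D$ has $Q_{jj}\le\beta$. Draw an $r$-element set $S_1$ with probability $|\det V_{S_1}|^2$. This is the determinantal distribution with kernel $Q$, so
\[
\PP(j\in S_1)=Q_{jj}\le\beta,\qquad\PP(i,j\in S_1)=Q_{ii}Q_{jj}-|Q_{ij}|^2\le\beta^2\quad(i\ne j).
\]
Independently, let $S_2$ contain each index independently with probability $\beta$, and denote its law by $\pi$. Put $S=S_1\cup S_2$. Then $\PP(j\in S)\le2\beta$, and $\PP(i,j\in S)\le4\beta^2$ for $i\ne j$. By the Cauchy--Binet formula, the law of $S$ is $\beta^{-r}\det(V_S^*V_S)\,\pi(S)$.

Let $\Pi_S$ be the orthogonal projection onto the vectors $w$ supported in $S$ with $V^*w=0$. For an independent vector $\varepsilon$ of random signs, put
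\[
\omega=\beta^{-1/2}D\Pi_S\varepsilon .
\]
Then $D^*\omega=\beta^{-1/2}\Pi_S\varepsilon$ is supported in $S$, which proves (ii).

For $z=D^*x$, we have $\ip{\omega}{x}=\beta^{-1/2}\ip{\varepsilon}{\Pi_Sz}$. Moreover, $\|\Pi_Sz\|_2$ is the distance from $z_S$ to the range of $V_S$. With $\widetilde V=[V,z]$, this means
\[
\det(V_S^*V_S)\|\Pi_Sz\|_2^2=\det(\widetilde V_S^*\widetilde V_S).
\]
Using the Cauchy--Binet formula again, and $V^*z=0$, we find
\[
\EE\|\Pi_Sz\|_2^2=\beta^{-r}\sum_S\pi(S)\det(\widetilde V_S^*\widetilde V_S)=\beta\det(\widetilde V^*\widetilde V)=\beta\|x\|_2^2 .
\]
This proves (i). Finally, $\|\Pi_Sz\|_2\le\|z_S\|_2$, so
\[
\EE|\ip{\omega}{x}|^4\le3\beta^{-2}\EE\|z_S\|_2^4\le12\|z\|_2^4+6\beta^{-1}\|z\|_4^4,
\]
which is (iii).
\end{proof}

We can now determine the optimal number of measurements.

\begin{Theorem}\label{thm:walsh}
For the spike--Walsh dictionary over $\mathbb R$ or $\mathbb C$, all $1\le k\le n$ and all $0<q\le1$,
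\[
m_q(D,k)\asymp_q\min\Big\{n,\;k\log\frac{en}k+n\Big(\frac k{\sqrt n}\Big)^{2/q-1}\Big\}.
\]
\end{Theorem}

\begin{proof}
The upper bound follows from (\ref{cap}), Theorem~\ref{thm:upper} and Lemma~\ref{lem:sp}(a). For $q=1$, the term $k\Lambda$ is absorbed by $k\sqrt n$.

Theorem~\ref{thm:lower}(b) gives $m_q(D,k)\ge c_qk\log(en/k)$. Since $m_q(D,k)$ is nondecreasing in $k$, it remains to prove $\theta\ge c_q(k/\sqrt n)^{2/q-1}$ for $k\le\sqrt n$, in the setting of Section~\ref{sec:lower}.

Take $\omega$ satisfying (\ref{test3}), and let $w=D^*\omega$ and $S=\{j:|w_j|^2>n^{-1/2}\}$. Then $|S|\le\sqrt n$. The Gram matrix of the atoms in $S$ has the form $\frac12\left(\begin{smallmatrix}I&E\\E^*&I\end{smallmatrix}\right)$, where $E$ has Frobenius norm at most $|S|/(2\sqrt n)\le1/2$. Hence $\|w_S\|_2^2\le3/4$. The variable $B=\sum_{l\le k}|w_{j_l}|^2\mathbf 1_{\{j_l\notin S\}}\le B_2(\omega)$ therefore satisfies
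\[
\EE B\ge\frac k{4N},\qquad\EE B^2\le\frac{k^2}{N^2}+\frac k{N\sqrt n}\le\frac{2k}{N\sqrt n}.
\]
With $p=q/2$ and $N=2n$, H\"older's inequality gives
\[
\EE B^p\ge\frac{(\EE B)^{2-p}}{(\EE B^2)^{1-p}}\ge c\Big(\frac kN\Big)^p\Big(\frac k{\sqrt n}\Big)^{1-p}.
\]
Comparison with (\ref{test3}) completes the proof.
\end{proof}

\begin{Remark}
For $q\le2/3$ and $k\le n^{(2-3q)/(4-4q)}$, Theorem~\ref{thm:walsh} gives the order $k\log(en/k)$, which $\ell_1$-synthesis attains with linear measurements \cite{RSV}. Both the exponent and the operator matter here. The best operator for $q=1$ needs order $k\sqrt n$. The usual choice $\Omega=D^*$ needs order $n$ for every fixed $q$. Indeed, for a unit spike $x_0$ we have $\|D^*x\|_q^q\le2\|x\|_2^q\|D^*x_0\|_q^q$ for all $x$. So (\ref{opt}) forces $\|Px_0\|_2^q\ge1/2$, and hence $m\ge c_qn$.
\end{Remark}

\begin{Corollary}\label{cor:random}
Let $N=n+r$ with $1\le r\le n$. Every equal-norm tight frame $D\in\HH^{n\times N}$ satisfies
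\begin{equation}\label{ru}
m_q(D,k)\le C_q\min\big\{n,\;k\Lambda+n(kr/n)^{2/q-1}\big\}.
\end{equation}
If $r\ge\log N$ and $D$ consists of $n$ rows of a Haar orthogonal or unitary matrix, then with probability at least $1-2e^{-cr}$, both (\ref{ru}) and
\[
m_q(D,k)\ge c_q\min\Big\{n,\;k+n\Big(\frac{kr}{n\log^2N}\Big)^{2/q-1}\Big\}
\]
hold for all $k$ and $q$. On the same event, $m_q(D,k)\ge n$ whenever $kr\ge Cq^{-1}n\log^2N$.
\end{Corollary}

\begin{proof}
For an equal-norm frame, apply (\ref{cap}), Theorem~\ref{thm:upper} and Lemma~\ref{lem:sp}(b) with $\beta=r/N$.

For the random frame, $1-\|d_j\|_2^2$ is distributed as the squared norm of $r$ coordinates of a uniform unit vector in $\HH^N$. By the standard tail bound for random projections, it exceeds $Cr/N$ with probability at most $e^{-2r}$. Thus, outside an event of probability $Ne^{-2r}\le e^{-r}$, we can take $\beta=Cr/N$. If this number exceeds $1/2$, then (\ref{ru}) already follows from (\ref{cap}).

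The range of $D^*$ is distributed as the kernel of an $r\times N$ Gaussian matrix. Apply Lemma~\ref{lem:cone} in $\HH^N$, with $y=0$, to the unit vectors with $\|w\|_1^2\le cr/\log N$, if there are any. With probability at least $1-e^{-cr}$, none of them lies in the kernel. This gives the classical Kashin-type estimate $s(D)\ge cr/\log N$, and Theorem~\ref{thm:lower} yields the lower bounds.
\end{proof}

\subsection{The Oversampled Fourier Dictionary}
Let $\HH=\mathbb C$, and let $d_j=N^{-1/2}(1,\zeta_j,\cdots,\zeta_j^{n-1})^T$, where $\zeta_1,\cdots,\zeta_N$ are the $N$th roots of unity. This coherent tight frame is one of the motivating examples of \cite{CENR}. Here every exponent below one is far better than $q=1$.

\begin{Theorem}\label{thm:fourier}
Let $D$ be the oversampled Fourier dictionary with $N\ge2n$.
\begin{enumerate}
\item[(a)] If $2^k>36N^4$, then $m_1(D,k)\ge n$.
\item[(b)] If $0<q<1$, then $m_q(D,k)\le Ck^2\log^3N/(1-q)$. More precisely, there is an operator $\Omega$ with the following property. For any $m$ at least this large, with probability at least $1-e^{-cm}$, all solutions of (\ref{model}) satisfy $\dist(\hat x,x_0)\le C\epsilon/\sqrt m$ for all $x_0\in D\mathbb C_k^N$.
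\end{enumerate}
\end{Theorem}

We need two lemmas, whose proofs are in the appendix. The first uses a discrete form of Alpert's multiwavelets \cite{Alpert}. The second discretizes the classical embedding of $\ell_1$ into $L_q$ by stable random variables.

\begin{Lemma}\label{lem:alpert}
Let $D$ be as above, $2k\le n$ and $0<\eta<1$. There are a unitary matrix $W$ and a positive integer $\ell\le Ck\big(k\log N+\log(1/\eta)\big)\log n$ such that $\sigma_\ell(Wx)_1\le\eta\|x\|_2$ for all $x\in D\mathbb C_{2k}^N$.
\end{Lemma}

\begin{Lemma}\label{lem:stable}
Let $0<q<1$ and $\delta>0$. There is a finite matrix $\Xi$ such that, for all $y,v\in\mathbb C^n$ with $\|v\|_2\le1$,
\[
\Big|\big(\|\Xi(y+v)\|_q^q-\|\Xi y\|_q^q\big)-\big(\|y+v\|_1^q-\|y\|_1^q\big)\Big|\le\delta .
\]
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fourier}]
Any $n$ columns of $D$ form a multiple of an invertible Vandermonde matrix, so (a) follows from Theorem~\ref{thm:spark}.

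For (b), we may assume $2k\le n$; otherwise apply Lemma~\ref{lem:cone} to the whole sphere. Define $\eta$ by $N^{k+1}\eta^{1-q}=1/4$, and put $\delta=N^{-k}/4$. Take $W,\ell,\Xi$ from the two lemmas, so that $\ell\le Ck^2\log^2N/(1-q)$. For each $J\subset[1:N]$ with $|J|=k$, let $P_J$ be the orthogonal projection onto the span of $\{d_j:j\in J\}$. Form $\Omega$ by stacking all the matrices $\Xi W(I_n-P_J)$.

We claim that if $x_0\in D\mathbb C_k^N$, $\|h\|_2=1$ and $\|Wh\|_1>6\sqrt\ell$, then
\begin{equation}\label{gain}
\|\Omega(x_0+h)\|_q^q\ge\|\Omega x_0\|_q^q+\tfrac12 .
\end{equation}
Fix $J$, and set $y=W(I_n-P_J)x_0$ and $v=W(I_n-P_J)h$. By Lemma~\ref{lem:alpert}, $\|WP_Jh\|_1\le\sqrt\ell+\eta\le2\sqrt\ell$. So $\|v\|_1\ge4\sqrt\ell$, while $\|v\|_2\le1$. Since $(I_n-P_J)x_0\in D\mathbb C_{2k}^N$, there is a set $S$ with $|S|\le\ell$ and $\|y_{S^c}\|_1\le\eta\|y\|_2$. If $\|y\|_2\le1/\eta$, then
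\[
\|y+v\|_1-\|y\|_1\ge\|v\|_1-2\|v_S\|_1-2\|y_{S^c}\|_1\ge2\sqrt\ell-2\ge0 .
\]
If $\|y\|_2>1/\eta$, the inequality $(1-u)_+^q\ge1-u$ for $u\ge0$ gives
\[
\|y+v\|_1^q-\|y\|_1^q\ge-\|y\|_1^{q-1}\|v\|_1\ge-\eta^{1-q}\sqrt n .
\]
For at least one $J$ we have $y=0$, and then $\|y+v\|_1^q-\|y\|_1^q\ge1$. Summing over $J$ and using Lemma~\ref{lem:stable}, we see that the objective increases by at least $1-N^k\eta^{1-q}\sqrt n-N^k\delta\ge1/2$. This proves (\ref{gain}).

Let $K$ be the set of unit vectors with $\|Wh\|_1\le6\sqrt\ell$; then $G(K)^2\le C\ell\log n$. The class $D\mathbb C_k^N$ is invariant under scalar multiplication. Thus (\ref{gain}) and homogeneity show that $\|\Omega x\|_q^q\le\|\Omega x_0\|_q^q$ forces every $x-\zeta x_0$, $\zeta\in\mathbb S$, to be a nonnegative multiple of an element of $K$. By Lemma~\ref{lem:cone}, every such feasible $x$ satisfies $\dist(x,x_0)\le C\epsilon/\sqrt m$.
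\end{proof}

\section{Conclusion}\label{sec:con}
For sparse phase retrieval with a redundant dictionary, the exponent $q$ can determine the order of the number of measurements. We found this order for the spike--Walsh dictionary up to constants, and for random tight frames up to logarithms. For the oversampled Fourier dictionary we showed that it can fall from $n$ to a power of $\log n$ as soon as $q<1$.

The results concern global minimizers and give no efficient algorithm for finding them. The lower bounds concern exact recovery of the whole class by an operator chosen before the measurements. The operators in Theorem~\ref{thm:walsh} and Corollary~\ref{cor:random} can be taken to have polynomially many rows, but the one in Theorem~\ref{thm:fourier} is much larger. We do not know whether the factor $k^2$ in that theorem can be replaced by $k$.

\section*{Appendix}
\appendix

\section{The Proof of Lemma \ref{lem:cone}}
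\begin{proof}
For $U,V\in\HH$, define
\[
\chi(U,V)=\frac{|\operatorname{Re}(U\overline V)|}{|U|+|V|},\qquad\chi(0,0)=0 .
\]
This function is $2$-Lipschitz in each variable. Moreover, $\chi(sU,tV)\ge s\chi(U,V)$ for $0<s\le t$.

Suppose that $u,v$ are unit vectors with $\ip{u}{v}$ real. For Gaussian $a$, the mean $\EE\chi(\ip{a}{u},\ip{a}{v})$ is a continuous, strictly positive function of $\ip{u}{v}\in[-1,1]$. It is therefore at least an absolute constant $c_0>0$. Let
\[
Z=\sup_{u,v\in K}\sum_{i=1}^m\big[\EE\chi(\ip{a}{u},\ip{a}{v})-\chi(\ip{a_i}{u},\ip{a_i}{v})\big].
\]
Apply symmetrization and Lemma~\ref{lem:maurer}, on a countable dense subset, to the real and imaginary parts of $\ip{a_i}{u}$ and $\ip{a_i}{v}$. Each sum $\sum_i\varepsilon_{il}a_i$ is distributed as $\sqrt m\,a$, so $\EE Z\le C\sqrt m\,G(K)$. Also, $Z$ is a $C\sqrt m$-Lipschitz function of $A$ in the Frobenius norm. By Gaussian concentration and the assumption on $m$, we have $Z\le c_0m/2$ with probability at least $1-e^{-cm}$. This probability is at least $1/2$ when the constant in that assumption is large, since $G(K)\ge1/2$.

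Now let $x,y$ be as in the statement, with $\dist(x,y)>0$. Multiplying $y$ by an element of $\mathbb S$, we may assume $\ip{x}{y}\ge0$. Put $u=x-y$ and $v=x+y$. Then $\ip{u}{v}$ is real, $\dist(x,y)=\|u\|_2\le\|v\|_2$, and the normalized vectors $u_0,v_0$ belong to $K$. For each $i$,
\[
\big||\ip{a_i}{x}|-|\ip{a_i}{y}|\big|\ge\chi(\ip{a_i}{u},\ip{a_i}{v})\ge\|u\|_2\,\chi(\ip{a_i}{u_0},\ip{a_i}{v_0}).
\]
The first inequality holds because, with $U=\ip{a_i}{u}$ and $V=\ip{a_i}{v}$, the difference of the squared moduli is $\operatorname{Re}(U\overline V)$ and the sum of the moduli is at most $|U|+|V|$. Summing over $i$ gives $\||Ax|-|Ay|\|_1\ge c_0m\dist(x,y)/2$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{The Proof of Lemma \ref{lem:width}}
\begin{proof}
Put $c_1=2^{-34}$. We first show that if $\ell\ge k$ and $\ell\alpha\le c_1$, then $K_\ell$ can be covered by $\exp(C\ell\log(eN/k))$ balls of radius $1/4$.

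Let $h\in K_\ell$, $X=\ip{\omega}{h}$ and $\tau=2^{-8}(\ell\alpha)^{-1/2}$. Then
\[
\PP(|X|>\tau)\le\tau^{-q}\EE|X|^q\le2^8\ell\alpha,\qquad\EE|X|^2\mathbf 1_{\{|X|\le\tau\}}\le\tau^{2-q}\EE|X|^q\le2^{-8}.
\]
By (i), $\ip{h}{y}=\EE\overline X\ip{\omega}{y}$ for every $y$. Split this expectation at $|X|=\tau$. H\"older's inequality and $\EE|X|^2\le1$ give
\begin{equation}\label{dual}
|\ip{h}{y}|\le\tfrac1{16}\|y\|_2+\big(2^8\ell\alpha\,\EE|\ip{\omega}{y}|^4\big)^{1/4}.
\end{equation}

Run orthogonal matching pursuit on $h$ for $R=\lceil\ell/c_1\rceil$ steps. Thus $y_0=h$; at each step we select an atom maximizing $|\ip{d_j}{y_i}|$, and let $y_{i+1}$ be the component of $h$ orthogonal to all atoms selected so far. Since $\|d_j\|_2\le1$,
\[
\|y_{i+1}\|_2^2\le\|y_i\|_2^2-\|D^*y_i\|_\infty^2 .
\]
So some $y=y_i$ with $i<R$ has $\|D^*y\|_\infty^2\le1/R$, and hence $\|D^*y\|_4^4\le\|y\|_2^2/R$. Note that $\ip{h}{y}=\|y\|_2^2$. If $\|y\|_2>1/8$, then (\ref{dual}) and (iii) would give
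\[
\tfrac1{16}<\big(12\cdot2^8(\ell\alpha+64\ell/R)\big)^{1/4}\le(12\cdot2^8\cdot65\,c_1)^{1/4}<\tfrac1{16}.
\]
Therefore $h$ is within $1/8$ of the unit ball of a span of at most $R$ atoms. As $R\ge k$, there are at most $(eN/k)^R$ such spans. Each of their unit balls has a $1/8$-net of size at most $17^{2R}$. This proves the covering bound.

We now apply it at every scale. Let $K=K_{16k}$, $\gamma=2q/(2-q)$ and $\ell_j=64k\,2^{j\gamma}$. By the subadditivity of $|\cdot|^q$,
\begin{equation}\label{self}
h,h'\in K,\quad\|h-h'\|_2\le2^{-j}\qquad\Longrightarrow\qquad2^j(h-h')\in K_{\ell_j}.
\end{equation}
Let $j_*$ be the least $j\ge0$ such that $\ell_j\alpha>c_1$ or $2^j\ge\sqrt n$. We construct $2^{-j}$-nets $\mathcal N_j\subset K$ for $j\le j_*$, starting from $\mathcal N_0=\{0\}$.

Let $j<j_*$ and $h'\in\mathcal N_j$. By (\ref{self}), the part of $K$ within distance $2^{-j}$ of $h'$ is covered by $\exp(C\ell_j\log(eN/k))$ balls of radius $2^{-j-2}$. Choose one point of this part from each ball that meets it. These points, taken over all $h'$, form $\mathcal N_{j+1}$. Each is within $2^{-j}$ of its parent $h'$, and
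\[
\log|\mathcal N_{j+1}|\le C\log(eN/k)\sum_{i\le j}\ell_i\le C_qk\,2^{j\gamma}\log(eN/k).
\]
Every element of $K$ is a sum of increments along this tree and a remainder of norm at most $2^{-j_*}$. The usual bound for the maximum of finitely many normal variables gives
\[
G(K)\le C_q\sqrt{k\log(eN/k)}\sum_{j<j_*}2^{-j(1-\gamma/2)}+2^{-j_*}\sqrt n .
\]
The sum is at most $C_q$ if $q<1$, and at most $C\log(eN)$ if $q=1$. By the choice of $j_*$, the last term is at most $1+\sqrt n\,(64k\alpha/c_1)^{1/\gamma}$. Since $2/\gamma=2/q-1$, the lemma follows.
\end{proof}

\section{The Proofs of Lemmas \ref{lem:alpert} and \ref{lem:stable}}
\begin{proof}[Proof of Lemma \ref{lem:alpert}]
Let $\Phi$ be the unitary map $(\Phi x)(u)=n^{-1/2}\sum_{t=0}^{n-1}x(t)u^t$, where $u$ ranges over the $n$th roots of unity. Summing a geometric series gives
\[
(\Phi d_j)(u)=\frac{b_j}{\overline{\zeta_j}-u}\quad(u\ne\overline{\zeta_j}),\qquad|b_j|\le2/n .
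\]
Bisect the roots repeatedly into consecutive arcs, as evenly as possible, until singletons remain. The resulting binary tree has $O(\log n)$ levels, and arcs on the same level differ in size by at most one.

Fix an integer $L\ge1$. For an arc $I$, let $E_I$ consist of the polynomials in $u$ of degree less than $L$, restricted to $I$ and extended by zero. If $I$ has children $I',I''$, let $Z_I$ be the orthogonal complement of $E_I$ in $E_{I'}\oplus E_{I''}$. The space $E_I$ at the root and the spaces $Z_I$ form an orthogonal decomposition of $\mathbb C^n$ into spaces of dimension at most $2L$. Choose an orthonormal basis in each, and let $Wx$ list the coefficients of $\Phi x$.

Call a non-singleton arc $I$ far from $j$ if its distance from $\overline{\zeta_j}$ is at least twice its diameter. On each level, only $O(1)$ non-singleton arcs are not far from $j$. For a far arc and $u_0\in I$, we have $|\overline{\zeta_j}-u_0|\ge8/n$, and
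\[
\frac{b_j}{\overline{\zeta_j}-u}=\frac{b_j}{\overline{\zeta_j}-u_0}\sum_{l\ge0}\Big(\frac{u-u_0}{\overline{\zeta_j}-u_0}\Big)^l\qquad(u\in I),
\]
where the ratio has modulus at most $1/2$. Truncation after $L$ terms has error at most $2^{-L}$ on $I$. So each coefficient of $\Phi d_j$ in $Z_I$ has modulus at most $\sqrt n\,2^{-L}$. Consequently, outside $CL\log n$ coordinates, $Wd_j$ has $\ell_1$ norm at most $n^{3/2}2^{-L}$.

Let $x=Dz$, where $z$ has support $J$ with $|J|\le2k\le n$. For $j\in J$, write $\prod_{i\in J\setminus\{j\}}(\zeta-\zeta_i)=\sum_tp_t\zeta^t$. Then $\sum_t|p_t|\le2^{|J|-1}$ and
\[
\sum_tp_tx(t)=N^{-1/2}z_j\prod_{i\in J\setminus\{j\}}(\zeta_j-\zeta_i).
\]
Since $|\zeta_j-\zeta_i|\ge4/N$, we get $|z_j|\le\sqrt N(N/2)^{2k-1}\|x\|_2$, and so $\|z\|_1\le N^{2k+1}\|x\|_2$. With $\ell=2k\lceil CL\log n\rceil$, it follows that $\sigma_\ell(Wx)_1\le N^{2k+3}2^{-L}\|x\|_2$. Take $L=\lceil\log_2(N^{2k+3}/\eta)\rceil$.
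\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
Let $\xi\in\mathbb C^n$ have independent, identically distributed, rotation-invariant $1$-stable coordinates. Then $\ip{\xi}{y}$ is distributed as $\|y\|_1\xi_1$, and $\EE\|\xi\|_2^q<\infty$ because $q<1$. Weight the law of $\xi$ by $\|\xi\|_2^q/\EE|\xi_1|^q$ and project it to the unit sphere. This gives a finite measure $\mu$ that vanishes on hyperplanes and satisfies
\[
\|y\|_1^q=\int|\ip{\xi}{y}|^q\,d\mu(\xi).
\]

Put $\psi_{y,v}(\xi)=|\ip{\xi}{y+v}|^q-|\ip{\xi}{y}|^q$. For scalars $a,b$ with $|b|\le1$, we have $\big||a+b|^q-|a|^q\big|\le\min\{1,|a|^{q-1}\}$. Thus, if $\|v\|_2\le1$, $\|y\|_2\ge R$ and $u=y/\|y\|_2$,
\[
|\psi_{y,v}(\xi)|\le\Psi_{R,u}(\xi):=\min\big\{1,(R|\ip{\xi}{u}|)^{q-1}\big\}.
\]
The integral $\int\Psi_{R,u}\,d\mu$ is continuous in $u$ and decreases to zero as $R\to\infty$. By Dini's theorem, we can fix $R$ so that it is at most $\delta/3$ for all unit vectors $u$.

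The functions $\Psi_{R,u}$ with $\|u\|_2=1$, and $\psi_{y,v}$ with $\|y\|_2\le R$ and $\|v\|_2\le1$, form an equicontinuous family on the sphere. Partition the sphere into sufficiently small pieces, and move the mass of each piece to one of its points. We obtain a finitely supported measure $\mu'=\sum_i\mu_i\delta_{\xi^{(i)}}$ whose integrals of these functions differ from those of $\mu$ by at most $\delta/3$.

Hence $|\int\psi_{y,v}\,d(\mu'-\mu)|\le\delta$ when $\|y\|_2\le R$. When $\|y\|_2>R$, the same bound follows from $\int\Psi_{R,u}\,d(\mu'+\mu)\le\delta$. The matrix $\Xi$ with rows $\mu_i^{1/q}(\xi^{(i)})^*$ has the required property.
\end{proof}

\end{document}
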